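# A Short Proof of the Solvability of the System of Extended Nonlinear Mixed Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Rahaman showed that a system of extended nonlinear mixed variational-like inequalities in Hilbert spaces has a unique solution when its data are Lipschitz continuous, satisfy monotonicity conditions, admit relaxed proximal operators, and obey a smallness condition. We give a shorter proof, which uses fewer hypotheses and a strictly weaker smallness condition. It consists of one estimate, checked one coordinate at a time, and a change of unknown. Under the same hypotheses, the estimate gives global exponential convergence of the associated proximal dynamical system. It also gives convergence and stability of their three-step scheme under their assumptions, provided that two conditions on the error coefficients are added. Neither condition can be omitted.

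## 1. Introduction

Since the work of Hartman and Stampacchia [2], variational inequalities have been extended in many directions. In a variational-like inequality, the difference of two points is replaced by a mapping $\zeta$ of the two points. Ding and Luo [3] treated such problems with nonconvex functionals by means of proximal mappings, and Rahaman et al. [4] introduced the relaxed proximal operator used below. For related iterative schemes and dynamical systems, see Balooee and Cho [5] and Dupuis and Nagurney [6].

Ahmad and Rahaman [1] considered a system of $m$ coupled inequalities of this kind. Their main result [1, Theorem 2] is its unique solvability, on which their convergence theorems rest. Their proof, the only one we know, first rewrites the system through subdifferentials as an equation $h(p)=F(p)$. It then shows that $I-h+F$ is a contraction. This takes an imported theorem on proximal operators, a separate estimate for $I-h$, and the regrouping of a double sum of coupling terms.

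We take $h(p)$ as the unknown. This is possible because $h$ is onto, a hypothesis that is stated in [1] but not used in that proof. The term $I-h$ and its estimate then disappear. We also vary only one coordinate at a time, which produces the required constant without a double sum. No subdifferential calculus is needed, and the only result quoted in the existence proof is Banach's contraction principle.

The resulting theorem is stronger. It omits the lower semicontinuity and subdifferentiability of the functionals and the strong monotonicity of two families of mappings, and it weakens the smallness condition. Remark 1 specifies how two hypotheses of [1] must be read for the original theorem to be true.

The individual devices are classical. Solving $h(p)=F(p)$ through $F\circ h^{-1}$ is the idea of Goebel's coincidence theorem [7]. A similar change of unknown is used for quasi-variational inequalities by Wachsmuth [8, Section 3]. Weighted sums of norms are standard Lyapunov functions for interconnected systems; see Davydov, Jafarpour and Bullo [9]. Our contribution is the resulting short route to the theorems of [1].

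Sections 2 and 3 contain the existence proof. Sections 4 and 5 apply its estimate to the iterative scheme and to the dynamical system.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. A mapping $h:\mathcal H\to\mathcal H$ is *$\mu$-strongly monotone* if $\langle hx-hy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

Let $\zeta:\mathcal H\times\mathcal H\to\mathcal H$ and $T:\mathcal H\to\mathcal H$ satisfy, for positive constants $\tau,\delta,\alpha$ and all $x,y$,

$$
\begin{gathered}
\zeta(x,y)=-\zeta(y,x),\qquad \|\zeta(x,y)\|\le\tau\|x-y\|,\\
\langle x-y,\zeta(x,y)\rangle\ge\delta\|x-y\|^2,\qquad
\langle Tx-Ty,\zeta(x,y)\rangle\le-\alpha\|x-y\|^2.
\end{gathered}\tag{1}
$$

**Definition 1** (see [4]). Let $\psi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper and let $\rho>0$. A point $x$ with $\psi(x)<\infty$ is a *relaxed proximal point* of $z$ if

$$
\langle x-Tx-z,\zeta(y,x)\rangle\ge\rho\psi(x)-\rho\psi(y)\qquad\text{for all }y\in\mathcal H.\tag{2}
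$$

The next estimate is known [4]. We include the usual argument.

**Lemma 1.** *If $x,x'$ are relaxed proximal points of $z,z'$, then $\|x-x'\|\le\frac{\tau}{\alpha+\delta}\|z-z'\|$. In particular, each $z$ has at most one relaxed proximal point.*

*Proof.* Test the inequality for $x$ at $x'$, test the one for $x'$ at $x$, and add. The values of $\psi$ cancel, and (1) gives

$$
(\alpha+\delta)\|x-x'\|^2\le\langle x-x'-(Tx-Tx'),\zeta(x,x')\rangle\le\langle z-z',\zeta(x,x')\rangle\le\tau\|z-z'\|\,\|x-x'\|.\qquad\square
$$

The following lemma of Liu [10] is needed only in Section 4.

**Lemma 2.** *Let $d_n,e_n,s_n\ge0$ and $t_n\in[0,1]$ satisfy $d_{n+1}\le(1-t_n)d_n+t_ne_n+s_n$. If $\sum t_n=\infty$, $e_n\to0$ and $\sum s_n<\infty$, then $d_n\to0$.*

*Proof.* By induction on $n\ge N$,

$$
d_n\le d_N\prod_{k=N}^{n-1}(1-t_k)+\sup_{k\ge N}e_k+\sum_{k=N}^{n-1}s_k.
$$

Let $n\to\infty$ and then $N\to\infty$. $\square$

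## 3. Formulation of the Problem and Existence Result

Let $\mathcal H_1,\dots,\mathcal H_m$ be nonzero real Hilbert spaces; a zero factor could simply be deleted. The product $X=\prod_i\mathcal H_i$ is a Banach space under $\|p\|_*=\sum_i\|p_i\|$. For each $i$, we are given $\rho_i>0$ and mappings

$$
g_i,h_i,T_i:\mathcal H_i\to\mathcal H_i,\quad A_i:X\to\mathcal H_i,\quad \zeta_i:\mathcal H_i^2\to\mathcal H_i,\quad \psi_i:\mathcal H_i^2\to\mathbb R\cup\{+\infty\},
$$

with every $\psi_i(\cdot,s)$ proper. The problem is to find $p\in X$ such that, for every $i$, we have $\psi_i(h_ip_i,p_i)<\infty$ and

$$
\langle h_ip_i-g_ip_i+\rho_iA_ip,\ \zeta_i(y,h_ip_i)\rangle\ge\rho_i\psi_i(h_ip_i,p_i)-\rho_i\psi_i(y,p_i)\qquad\text{for all }y\in\mathcal H_i.\tag{3}
$$

This is problem (19) of [1]. The requirement there that $\psi_i(\cdot,p_i)$ have a $\zeta_i$-subgradient at $h_ip_i$ is automatic, since (3) exhibits one.

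We assume the following for each $i$.

**(H1)** The pair $\zeta_i,T_i$ satisfies (1) with constants $\tau_i,\delta_i,\alpha_i$.

**(H2)** The mappings $g_i,h_i,T_i$ are Lipschitz with constants $\lambda_{g_i},\lambda_{h_i},\lambda_{T_i}$. Moreover, $h_i$ is onto and $\mu_{h_i}$-strongly monotone, with $\mu_{h_i}>0$.

**(H3)** The mapping $A_i$ is $\lambda_{A_{ii}}$-Lipschitz in its $i$th argument and $\nu_{i,j}$-Lipschitz in its $j$th argument for $j\ne i$. If $p,q$ differ only in the $i$th coordinate, then

$$
\langle A_ip-A_iq,\ g_ip_i-g_iq_i\rangle\ge\mu_{A_{ii}}\|p_i-q_i\|^2.
$$

**(H4)** For all $s,s',z\in\mathcal H_i$, the relaxed proximal point $J_i(s,z)$ of $z$ for the data $\zeta_i,T_i,\rho_i,\psi_i(\cdot,s)$ is defined, and

$$
\|J_i(s,z)-J_i(s',z)\|\le\xi_i\|s-s'\|.
$$

These are among the hypotheses of [1, Theorem 2]; in particular, (H4) is condition (32) there. Put

$$
L_i=\frac{\tau_i}{\alpha_i+\delta_i},\qquad
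a_i=\sqrt{1-2\mu_{h_i}+\lambda_{h_i}^2},\qquad
b_i=\sqrt{\lambda_{g_i}^2-2\rho_i\mu_{A_{ii}}+\rho_i^2\lambda_{A_{ii}}^2},
$$

$$
\kappa_i=\xi_i+L_i(b_i+\lambda_{T_i}\lambda_{h_i})+\sum_{k\ne i}L_k\rho_k\nu_{k,i}.
$$

After division by $\alpha_i+\delta_i$, the second inequality in the smallness condition [1, (33)] reads

$$
a_i+\kappa_i<1\qquad(1\le i\le m).\tag{4}
$$

Define $h,F:X\to X$ by $h(p)=(h_ip_i)_i$ and

$$
F_i(p)=J_i\bigl(p_i,\ g_ip_i-\rho_iA_ip-T_ih_ip_i\bigr).
$$

In (2), take $x=h_ip_i$ and $z=g_ip_i-\rho_iA_ip-T_ih_ip_i$. The terms containing $T_i$ cancel, leaving (3). Hence

$$
p\text{ solves (3)}\iff h(p)=F(p).\tag{5}
$$

**Theorem 1.** *Assume (H1)–(H4) and*

$$
\kappa_i<\mu_{h_i}\qquad(1\le i\le m).\tag{6}
$$

*Then (3) has exactly one solution. Condition (6) holds whenever (4) does.*

*Proof.* Suppose first that $p,q$ differ only in the $i$th coordinate, and let $d=\|p_i-q_i\|$. Expanding the square and using (H2) and (H3) gives

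$$
\|g_ip_i-g_iq_i-\rho_i(A_ip-A_iq)\|\le b_id.
$$

For $k\ne i$, the only term of $F_k$ that changes is $A_k$. Thus Lemma 1 and (H4) give

$$
\|F_ip-F_iq\|\le\bigl(\xi_i+L_i(b_i+\lambda_{T_i}\lambda_{h_i})\bigr)d,\qquad
\|F_kp-F_kq\|\le L_k\rho_k\nu_{k,i}\,d\quad(k\ne i).
$$

These bounds add up to $\kappa_id$. Passing from an arbitrary $p$ to an arbitrary $q$ one coordinate at a time, we obtain

$$
\|Fp-Fq\|_*\le\sum_i\kappa_i\|p_i-q_i\|.\tag{7}
$$

Strong monotonicity and the Cauchy–Schwarz inequality give $\mu_{h_i}\|p_i-q_i\|\le\|h_ip_i-h_iq_i\|$. So the surjection $h$ is a bijection, and (7) yields

$$
\|Fp-Fq\|_*\le\Bigl(\max_i\frac{\kappa_i}{\mu_{h_i}}\Bigr)\|hp-hq\|_*.
$$

By (6), $F\circ h^{-1}$ is a contraction of $X$ and has exactly one fixed point $x^*$. By (5), $p^*=h^{-1}(x^*)$ is the only solution of (3).

Finally, $\lambda_{h_i}\ge\mu_{h_i}$ gives $a_i\ge1-\mu_{h_i}$. Hence (4) implies $\kappa_i<1-a_i\le\mu_{h_i}$. $\square$

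This proves [1, Theorem 2]. The rest of this section only compares the hypotheses.

**Example 1.** Let $m=\rho=1$ and $\mathcal H=\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Put $w=(1+\sqrt{-3})/2$ and

$$
\zeta(x,y)=w(x-y),\qquad Tx=t\bar wx,\qquad\psi=0,
$$

where $t>0$ is small. Then $T$ is strongly monotone, and (1) holds with $\tau=1$, $\delta=1/2$, $\alpha=t/2$. Also $J(s,z)=z/(1-t\bar w)$, so $\xi$ may be arbitrarily small.

For $g=A=I$ and $h=3I$, we may take $b=0$ and $\mu_h=\lambda_h=3$. Then $\kappa\le\xi+6t$, and (6) holds. However, $a\ge2$ for every admissible choice of constants, so (4) fails. Thus (6) is strictly weaker than (4).

**Remark 1.** We have read two hypotheses of [1] as they are used in its proof. Both readings are forced.

(i) The inequality in (H3) is the one used in [1, (40)]. Definition 2(iii) of [1] prints $\|g_ip_i-g_iq_i\|^2$ on the right instead, and with that version the theorem is false.

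To see this, take $g=I/2$ and $A=h=I/4$ in Example 1. Every point solves (3). Yet the printed definition allows any $\mu_A\le1/2$. Choosing $\mu_A$ just below $5/32$ makes $b$ arbitrarily small, while $a=3/4$, so (4) holds.

If $g_i$ is $\mu_{g_i}$-strongly monotone, the printed version does imply (H3) with $\mu_{A_{ii}}$ replaced by $\mu_{A_{ii}}\mu_{g_i}^2$. Theorem 1 then applies with that constant.

(ii) Condition (32) of [1] is imposed for every $z$, so it presupposes that $J_i$ is defined everywhere. This does not follow from the other hypotheses.

In Example 1, double $\zeta(x,y)$ whenever $xy=0$. Take $\psi(x,s)=|x|$, $g=h=I$ and $Ax=x-3/4$. The $\zeta$-subgradients of $\psi$ at $x$ are the vectors $f$ with $\langle f,\zeta(y,x)\rangle\le|y|-|x|$ for all $y$. At $0$ they form the disc $|f|\le1/2$, and at $x\ne0$ the only one is $wx/|x|$.

All the other hypotheses of [1, Theorem 2] hold, with $\tau=2$ and with $a,b,t,\xi$ small. But (3) requires $3/4-p$ to be a subgradient at $p$. This fails at $p=0$, and it fails at $p\ne0$ because $\bigl|p+wp/|p|\bigr|>1$.

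The diagonal quasi-concavity assumed in [1, Theorem 1] would not help. It holds in this example, since $\zeta(y,x)$ is a positive multiple of $w(y-x)$.

## 4. Proximal Iterative Schemes and Stability Analysis

Let $Q_i:\mathcal H_i\to\mathcal H_i$ be nearly uniformly Lipschitzian, that is,

$$
\|Q_i^nx-Q_i^ny\|\le K_i(\|x-y\|+l_{i,n}),\qquad 0\le l_{i,n}\to0.
$$

Put $S=(Q_1,\dots,Q_m)$, $K=\max_iK_i$, $\Omega=\max_i(a_i+\kappa_i)$, and $W_n=S^n\circ(I-h+F)$.

**Iterative Algorithm 1** (see [1]). Given $p^1\in X$, set $p^{n+1}=M_n(p^n)$, where

$$
\begin{aligned}
v_n(x)&=(1-\sigma_n''-\varepsilon_n'')x+\sigma_n''(W_nx+\eta_n'')+\varepsilon_n''\vartheta_n''+r_n'',\\
u_n(x)&=(1-\sigma_n'-\varepsilon_n')x+\sigma_n'(W_nv_n(x)+\eta_n')+\varepsilon_n'\vartheta_n'+r_n',\\
M_n(x)&=(1-\sigma_n-\varepsilon_n)x+\sigma_n(W_nu_n(x)+\eta_n)+\varepsilon_n\vartheta_n+r_n.
\end{aligned}
$$

In each line, the two coefficients $\sigma,\varepsilon$ are nonnegative and have sum at most $1$. The $\vartheta$-sequences are bounded, and the $r$-sequences are absolutely summable. Each $\eta$-sequence is the sum of a null sequence $\hat\eta$ and an absolutely summable sequence $\bar\eta$. Finally, $\sum\sigma_n=\infty$ and $\sum\varepsilon_n<\infty$.

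We also require

$$
\varepsilon_n'\to0,\qquad\sigma_n'\varepsilon_n''\to0.\tag{8}
$$

These two limits are absent from the statement of [1, Theorem 3], but its proof needs them for the quantity in [1, (70)] to tend to zero. Remark 2 shows that the statement is false without them.

**Theorem 2.** *Assume (H1)–(H4), (8), and $\Omega<\min\{1,1/K\}$. Suppose that the solution $p^*$ of (3) is fixed by $S$. Then:*

*(i) The sequence generated by Algorithm 1 converges strongly to $p^*$.*

*(ii) If $\inf_n\sigma_n>0$, then a sequence $(z^n)$ in $X$ converges to $p^*$ if and only if $\varphi_n:=\|z^{n+1}-M_n(z^n)\|_*\to0$.*

*Proof.* Expanding the square shows that $I-h_i$ is $a_i$-Lipschitz. By (7), $I-h+F$ is therefore $\Omega$-Lipschitz, and by (5) it fixes $p^*$. With $d(x)=\|x-p^*\|_*$ and $c=K\Omega<1$, it follows that

$$
d(W_nx)\le c\,d(x)+o(1).
$$

Here and below, the error terms do not depend on $x$. The three lines of the algorithm give, in turn,

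$$
\begin{aligned}
d(v_n(x))&\le d(x)+O(\varepsilon_n'')+o(1),\\
d(u_n(x))&\le d(x)+O(\sigma_n'\varepsilon_n''+\varepsilon_n')+o(1)=d(x)+o(1),\\
d(M_n(x))&\le\bigl(1-(1-c)\sigma_n\bigr)d(x)+\sigma_n\,o(1)+s_n,
\end{aligned}\tag{9}
$$

where $s_n=\|\bar\eta_n\|_*+\varepsilon_nd(\vartheta_n)+\|r_n\|_*$ is summable. Lemma 2 with $t_n=(1-c)\sigma_n$ proves (i).

For (ii), suppose that $\varphi_n\to0$. Then $\varphi_n=\sigma_n\,o(1)$ and $d(z^{n+1})\le d(M_n(z^n))+\varphi_n$, so (9) and Lemma 2 give $d(z^n)\to0$. Conversely, if $d(z^n)\to0$, then (9) gives $\varphi_n\le d(z^{n+1})+d(M_n(z^n))\to0$. $\square$

**Remark 2.** In Example 1, take $g=h=A=Q=I$ and $t$ small. Then $p^*=0$ and $W_nx=\beta x$, where $\beta=-t\bar w/(1-t\bar w)\ne0$. Let all the $\sigma$-coefficients equal $1/2$, and let all error terms vanish except for $\varepsilon_n'=1/4$, $\vartheta_n'=1$.

If $p^n\to0$, the recursion forces $p^{n+1}\to\beta/8$, a contradiction. Using $\varepsilon_n''=1/4$, $\vartheta_n''=1$ instead forces $p^{n+1}\to\beta^2/16$. Hence neither limit in (8) can be omitted.

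## 5. Proximal Dynamical System

For parameters $\omega_i>0$, the proximal dynamical system of [1] is

$$
\frac{dp_i}{dt}=\omega_i\bigl(F_i(p)-h_ip_i\bigr),\qquad p(t_0)=p^0\in X.\tag{10}
$$

The next result contains Theorems 4 and 5 of [1]. It needs neither the mappings $Q_i$ nor the additional condition [1, (100)].

**Theorem 3.** *Assume (H1)–(H4) and (6). For every $p^0\in X$, system (10) has a unique $C^1$ solution on $[t_0,\infty)$, and*

$$
\|p(t)-p^*\|_*\le\frac{\max_i\omega_i}{\min_i\omega_i}\,e^{-\gamma(t-t_0)}\|p^0-p^*\|_*,\qquad
\gamma=\min_i\omega_i(\mu_{h_i}-\kappa_i)>0.
$$

*Proof.* By (7) and (H2), the right side of (10) is globally Lipschitz. An autonomous equation in a Banach space with such a right side has a unique $C^1$ solution on $[t_0,\infty)$ for each initial value [11, Theorem 7.3].

The functions $d_i(t)=\|p_i(t)-p_i^*\|$ are locally Lipschitz. Since $F(p^*)=h(p^*)$, we have, for almost every $t$,

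$$
d_i'\le\omega_i\bigl(\|F_ip-F_ip^*\|-\mu_{h_i}d_i\bigr).
$$

Where $d_i>0$, this follows from $d_id_i'=\langle p_i-p_i^*,p_i'\rangle$ and the strong monotonicity of $h_i$. Where $d_i=0$ and $t>t_0$, the derivative vanishes whenever it exists.

For $V=\sum_id_i/\omega_i$, estimate (7) now gives

$$
V'\le-\sum_i(\mu_{h_i}-\kappa_i)d_i\le-\gamma V\qquad\text{almost everywhere}.
$$

Hence $V(t)\le e^{-\gamma(t-t_0)}V(t_0)$. The result follows from $(\min_i\omega_i)V\le\|p-p^*\|_*\le(\max_i\omega_i)V$. $\square$

## 6. Conclusion

Under (H1)–(H4), the existence theorem of [1] reduces to estimate (7) and the substitution $x=h(p)$. The weaker condition $\kappa_i<\mu_{h_i}$ suffices both for unique solvability and for global exponential convergence of the proximal dynamical system. The original condition $a_i+\kappa_i<1$ is used only for the three-step scheme, whose convergence theorem also needs the limits (8).
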